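# VISCOSITY APPROXIMATION WITH A CONSTANT STEP AND THE OPTIMAL RATE FOR LIPSCHITZ ACCRETIVE INCLUSIONS IN $q$-UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in Ax+Bx$ in a Banach space, where $A$ is Lipschitz, $B$ is $m$-accretive, and $A+B$ is accretive and has a zero. Inverse strong accretivity is not assumed. In every $q$-uniformly smooth space we give an explicit viscosity method which uses a sufficiently small constant step, one evaluation of $A$ and one resolvent of $B$ per iteration. It converges strongly, and its residual is $O(1/n)$. This order is optimal among linear span methods in each space $\ell^r$. In an arbitrary Banach space, the same residual bound holds with $O(\log\log n)$ evaluations in the $n$th iteration. The method averages its past iterates over all dyadic time scales.

**Keywords.** Accretive operator; Forward-backward method; Oracle complexity; Pseudocontraction; Viscosity method.

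**2020 Mathematics Subject Classification.** 47H06, 47J25, 65K15.

## 1. Introduction

Throughout, $X$ is a real Banach space and $J$ is its normalized duality mapping. The modulus of smoothness of $X$ is
$$\rho_X(\tau)=\sup\Big\{\frac{\|x+y\|+\|x-y\|}{2}-1:\ \|x\|=1,\ \|y\|\le\tau\Big\}.$$
We write $\omega(\tau)=\rho_X(\tau)/\tau$ for $\tau>0$, and $\omega(0)=0$. This function is nondecreasing and bounded by $1$. The space is uniformly smooth if $\omega(\tau)\to0$ as $\tau\to0$. It is $q$-uniformly smooth, $1<q\le2$, if $\omega(\tau)\le K\tau^{q-1}$ for some $K$. Examples are $L^r$ and $\ell^r$, $1<r<\infty$, with $q=\min\{r,2\}$.

A set-valued operator $B$ is accretive if
$$\|x-x'\|\le\|x-x'+t(v-v')\|\qquad(v\in Bx,\ v'\in Bx',\ t\ge0).$$
In a smooth space this means that $\langle v-v',J(x-x')\rangle\ge0$; see [1]. If, in addition, $I+\lambda B$ is onto for all $\lambda>0$, then $B$ is $m$-accretive, and its resolvent $J^B_\lambda=(I+\lambda B)^{-1}$ is nonexpansive on $X$. A mapping $S$ is a pseudocontraction if $I-S$ is accretive. A $\delta$-contraction is a mapping with Lipschitz constant $\delta\in[0,1)$.

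Our subject is the problem
$$\text{find } x \text{ such that } 0\in Ax+Bx, \tag{1.1}$$
where $A$ is accessible through its values and $B$ through its resolvent. It contains the generalized variational inequality of Aoyama, Iiduka and Takahashi [2]. Forward-backward methods for (1.1) in Banach spaces were developed in [3]. Yang [4] combined (1.1) with a system of variational inequalities, and proved strong convergence of an implicit viscosity method in uniformly convex, $q$-uniformly smooth spaces. These results require $A$ to be inverse strongly accretive, so that $I-\lambda A$ is nonexpansive for small $\lambda$. This excludes even the rotation of the Euclidean plane through a right angle.

In Hilbert spaces the requirement can be removed. The methods of Korpelevich [5], Popov [6], Tseng [7], and Malitsky and Tam [8] treat Lipschitz monotone operators with a constant step. Using Halpern's anchoring [9], Diakonikolas [10] obtained the residual bound $O(1/n)$ up to a logarithmic factor in the number of evaluations. Yoon and Ryu [11] removed that factor for monotone equations, and methods with one evaluation per iteration are now known; see [12, 13]. The proofs depend on the inner product. There are also results for monotone operators from $X$ into $X^*$, such as [14, 15], but these form a different class from accretive operators.

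Less is known for Lipschitz accretive operators. Bruck's regularization method [16] was applied to Lipschitz pseudocontractions in Banach spaces by Chidume and Zegeye [17], and rates were given in [18]. Its steps tend to zero. For weighted $\ell^1$ and $\ell^\infty$ norms, small forward steps are nonexpansive [19], but this is special to those norms. In a general space one can apply Halpern's iteration, whose residual is $O(1/n)$ by [20], to the resolvent of $A+B$, and compute each resolvent by an inner loop. This reaches residual $\varepsilon$ with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ evaluations. It is the best earlier bound known to us, even in $L^r$ for $1<r<\infty$, $r\ne2$.

In this paper we show that the Hilbert space rate holds, with no inner loop, in every $q$-uniformly smooth space. Let $A$ be $L$-Lipschitz, let $B$ be $m$-accretive, and let $A+B$ be accretive with a zero. Let $f$ be a contraction, as in Moudafi's viscosity method [21]. Put $z_j=x_0$ for $j\le0$ and
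$$\begin{cases}
y_n=\dfrac{16}{n+16}\,f\Big(\dfrac{z_0+\dots+z_{n-1}}{n}\Big)+\dfrac{n}{n+16}\,\bar z_n,\\[2mm]
x_n=J^B_\lambda(y_n-\lambda Ax_{n-1}),\\[1mm]
z_n=x_n-\lambda(Ax_n-Ax_{n-1}),
\end{cases}\tag{1.2}$$
where
$$\bar z_n=(\log2)\,z_{n-1}+\sum_{i\ge1}\frac{2^{-i}}{i(i+1)}\cdot\frac{z_{n-1}+\dots+z_{n-2^i}}{2^i}.$$
Thus $\bar z_n$ is a convex combination of $z_0,\dots,z_{n-1}$. We prove that there is $c_X>0$ such that, for $0<\lambda\le c_X/L$, the sequence $\{x_n\}$ converges strongly to a solution of (1.1) and
$$\operatorname{dist}(0,Ax_n+Bx_n)=O(1/n).$$
In an arbitrary Banach space we obtain this residual bound by repeating the forward-backward step $O(\log\log n)$ times. As applications we treat the problems of [2] and [4] without inverse strong accretivity of $A$, and Lipschitz pseudocontractions on arbitrary closed convex subsets of $q$-uniformly smooth spaces.

The last two lines of (1.2) are the forward-reflected-backward step of [8]. Averages of all past iterates go back to Mann [22], and recursive bounds for the distances between such iterates are studied in [23] for nonexpansive mappings. Our contribution is to use long averages to compensate for a step that is not nonexpansive. Relative to the current speed of the iteration, the step expands the distance between iterates $k$ indices apart by $O(k^{1-q})$. The averaging gains an amount of order $(\log k)^{-4}$ against a suitable modulus of continuity of $n\mapsto z_n$. This argument is modeled on the way Kiselev, Nazarov and Volberg [24] preserve a modulus of continuity by nonlocal dissipation.

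## 2. Preliminaries

We use the standard inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle, \tag{2.1}$$
valid in every smooth space.

**Lemma 2.1.** [25, 26] *Let $X$ be uniformly smooth and let $E\subset X$ be closed and convex. Let $T:E\to E$ be nonexpansive with a fixed point, and let $f:E\to E$ be a contraction. As $t\downarrow0$, the solution of $u_t=tf(u_t)+(1-t)Tu_t$ converges strongly to the unique $x^*\in\operatorname{Fix}(T)$ such that*
$$\langle x^*-f(x^*),J(x^*-p)\rangle\le0\qquad\text{for all } p\in\operatorname{Fix}(T).$$

The following consequence is also well known; see [4, 26].

**Lemma 2.2.** *In the setting of Lemma 2.1, let $\{y_n\}\subset E$ be bounded with $\|y_n-Ty_n\|\to0$. Then*
$$\limsup_{n\to\infty}\langle f(x^*)-x^*,J(y_n-x^*)\rangle\le0.$$

*Proof.* By (2.1),
$$\|u_t-y_n\|^2\le(1-t)^2\big(\|u_t-y_n\|+\|Ty_n-y_n\|\big)^2+2t\langle f(u_t)-y_n,J(u_t-y_n)\rangle.$$
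Hence $\limsup_n\langle f(u_t)-u_t,J(y_n-u_t)\rangle\le\frac t2\sup_n\|u_t-y_n\|^2$. Let $t\downarrow0$ and use the uniform continuity of $J$ on bounded sets. □

The next lemma measures the loss of nonexpansiveness in a corrected resolvent step.

**Lemma 2.3.** *Let $u,e,g\in X$ satisfy $\|e\|\le\eta$, $\|g\|\le\gamma$, and $\|u\|\le\|u+tg\|$ for all $t\ge0$. Put $z=u+e$ and $y=z+g$. Then*

(a) $\|z\|\le\|y\|+2\eta$;

(b) $\|z\|\le\|y\|+4\gamma\,\omega(2\eta/\|z\|)$ *if $z\ne0$.*

*Proof.* We have $\|z\|\le\|u\|+\eta\le\|u+g\|+\eta\le\|y\|+2\eta$, which is (a).

In (b) we may assume that $\eta,\gamma>0$. Choose $\psi\in X^*$ with $\|\psi\|=1$ and $\psi(z)=\|z\|$. For every $v$ we have $\|z-v\|\ge2\|z\|-\psi(z+v)$, so the definition of $\rho_X$ gives
$$\|z+v\|\le\psi(z+v)+2\|z\|\rho_X(\|v\|/\|z\|).$$
Take $t=\eta/\gamma$ and $v=tg-e$, so that $\|v\|\le2\eta$. Then
$$\psi(u)\le\|u\|\le\|u+tg\|\le\psi(u)+t\psi(g)+4\eta\,\omega(2\eta/\|z\|).$$
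Thus $\psi(g)\ge-4\gamma\,\omega(2\eta/\|z\|)$. Since $\|y\|\ge\|z\|+\psi(g)$, (b) follows. □

Fix $\mu\ge1$. We call nonnegative weights $\{w_m\}_{m\ge1}$ *$\mu$-admissible* if
$$\sum_m w_m=1,\qquad\sum_m mw_m\le\mu,\qquad\sum_{m\ge2^i}w_m\ge\frac{2^{-i}}{i(i+1)}\quad(i\ge1). \tag{2.2}$$
The *dyadic weights* are $w_1=\log2$, $w_{2^i}=2^{-i}/(i(i+1))$ for $i\ge1$, and $w_m=0$ otherwise. They are $2$-admissible. For a sequence $\{z_j\}$ which is constant for $j\le0$, put
$$\bar z_n=\sum_{m\ge1}\frac{w_m}{m}\sum_{l=1}^m z_{n-l}. \tag{2.3}$$
For integers $k\ge1$ put
$$i(k)=\lfloor\log_2k\rfloor,\qquad\varphi(k)=1+\frac1{i(k)+1},\qquad\beta_k=\frac1{2(i(k)+2)^4}.$$
The function $\varphi$ is nonincreasing, and
$$1<\varphi(k)\le2,\qquad k\varphi(k)-\beta_k\ge k,\qquad\sum_{k\ge1}\frac{\beta_k}{k}\le\sum_{i\ge0}\frac1{2(i+2)^4}<\frac18. \tag{2.4}$$

**Lemma 2.4.** *Let the weights be $\mu$-admissible, let $n\ge2$ and $R\ge0$, and suppose that*
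$$\|z_j-z_{j-k}\|\le k\varphi(k)\frac Rj\qquad(1\le j<n,\ k\ge1).$$
*Then, for $1\le k\le n/2$,*
$$\|\bar z_n-\bar z_{n-k}\|\le\Big(k\varphi(k)-\beta_k+\frac{4\mu k}{n}\Big)\frac Rn.$$

*Proof.* Splitting $z_{n-1}+\dots+z_{n-m-k}$ in two ways shows that
$$\sum_{l=1}^m(z_{n-l}-z_{n-l-k})=\sum_{l=1}^k(z_{n-l}-z_{n-l-m}).$$
Put $s=\min\{k,m\}$ and $t=\max\{k,m\}$, and use the side which has $s$ terms. Its norm is at most $st\varphi(t)R/(n-s)$. Here $st=km$, and $1/(n-s)\le(1+2m/n)/n$ because $s\le n/2$. Therefore
$$\|\bar z_n-\bar z_{n-k}\|\le\frac{kR}{n}\Big(\sum_m w_m\varphi(\max\{k,m\})+\frac{4\mu}{n}\Big).$$
Let $i=i(k)$. For $m\ge2^{i+1}$ we have $\varphi(m)\le\varphi(k)-\frac1{(i+1)(i+2)}$. By (2.2),
$$\sum_m w_m\varphi(\max\{k,m\})\le\varphi(k)-\frac{2^{-i-1}}{(i+1)^2(i+2)^2}\le\varphi(k)-\frac{\beta_k}{k}.$$
This proves the lemma. □

Finally, let $i_X=i_X(\mu)$ be the least nonnegative integer such that
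$$120\mu\,(i+2)^4\,\omega(2^{-i})\le1\qquad\text{for all integers } i\ge i_X,$$
and let $i_X=\infty$ if there is none. For a $q$-uniformly smooth space, $i_X$ is finite and bounded in terms of $q$, $K$ and $\mu$. Define
$$\theta_k=\frac1{36\,(2+\min\{i_X,i(k)\})^4}.$$
This sequence is nonincreasing and $\theta_k\le1/576$. Moreover,
$$\min\{18\theta_k,\ 60\mu\,\omega(1/k)\}\le\beta_k\qquad(k\ge1). \tag{2.5}$$
Indeed, if $i(k)\le i_X$, the first term equals $\beta_k$. Otherwise the second term is at most $\beta_k$, since $1/k\le2^{-i(k)}$.

## 3. Main results

**Theorem 3.1.** *Let $X$ be a Banach space, $B$ an $m$-accretive operator, and $C$ a closed set containing the domain of $B$. Let $A:C\to X$ be $L$-Lipschitz, $L>0$. Suppose that $A+B$ is accretive and that $Z=(A+B)^{-1}(0)\ne\emptyset$. Let $f:X\to X$ be a $\delta$-contraction. Choose parameters such that*

(i) *the weights $\{w_m\}$ are $\mu$-admissible and $\alpha_n=8\mu/(n+8\mu)$;*

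(ii) *$\lambda>0$, and $\ell_n\ge1$ are integers with $(\lambda L)^{\ell_n}\le\theta_n$.*

*Take $x_0\in C$ and $z_0\in X$, and put $z_j=z_0$ for $j<0$. For $n\ge1$, let $c_n=(z_0+\dots+z_{n-1})/n$, let $\bar z_n$ be given by (2.3), and define*
$$\begin{cases}
y_n=\alpha_nf(c_n)+(1-\alpha_n)\bar z_n,\\
x_n^0=x_{n-1},\qquad x_n^l=J_\lambda^B(y_n-\lambda Ax_n^{l-1})\quad(1\le l\le\ell_n),\\
x_n=x_n^{\ell_n},\qquad z_n=x_n-\lambda(Ax_n-Ax_n^{\ell_n-1}).
\end{cases}\tag{3.1}$$
*Let $p\in Z$ and $D=\max\{\|x_0-p\|,\ \|z_0-p\|,\ \|f(p)-p\|/(1-\delta)\}$. Then, for all $n\ge1$, we have $\|z_n-p\|\le2D$ and*
$$\frac{y_n-z_n}{\lambda}\in Ax_n+Bx_n,\qquad\Big\|\frac{y_n-z_n}{\lambda}\Big\|\le\frac{120\mu D}{\lambda n}.$$

*Proof.* Put $e_n=z_n-x_n$ and $g_n=y_n-z_n$ for $n\ge1$. By (3.1),
$$x_n=J^B_\lambda(y_n-\lambda Ax_n-e_n), \tag{3.2}$$
which says that $g_n\in\lambda(A+B)x_n$. Since $A+B$ is accretive, Lemma 2.3 applies to
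$$(u,e,g)=(x_n-x_j,\ e_n-e_j,\ g_n-g_j),\qquad n,j\ge1,$$
where it compares $z_n-z_j$ with $y_n-y_j$. It also applies to $(u,e,g)=(x_n-p,e_n,g_n)$, where it compares $z_n-p$ with $y_n-p$.

If $D=0$, all iterates equal $p$. Assume that $D>0$ and set
$$R=24D,\qquad D_n=D\Big(1+8\sum_{k=1}^n\frac{\beta_k}{k}\Big)\quad(n\ge0).$$
By (2.4), $D\le D_n\le2D$. We prove the following four estimates together, by induction on $n\ge1$:
$$\|e_n\|\le3\theta_nR/n, \tag{3.3}$$
$$\|g_n\|\le5\mu R/n, \tag{3.4}$$
$$\|z_n-p\|\le D_n, \tag{3.5}$$
$$\|z_n-z_{n-k}\|\le k\varphi(k)R/n\qquad(k\ge1). \tag{3.6}$$
The theorem follows from (3.4) and (3.5).

Suppose that the estimates hold for all positive indices less than $n$. The closed ball with center $p$ and radius $D_{n-1}$ is invariant under $f$ and contains $z_j$ for $j<n$. It therefore contains $c_j$, $f(c_j)$, $\bar z_j$ and $y_j$ for $1\le j\le n$. Its diameter is at most $4D$.

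*Step 1. We show that*
$$\|y_n-y_{n-k}\|\le(k\varphi(k)-\beta_k)\frac Rn\qquad(1\le k\le n/2). \tag{3.7}$$
Write
$$\begin{aligned}
y_n-y_{n-k}={}&(1-\alpha_n)(\bar z_n-\bar z_{n-k})+\alpha_n\big(f(c_n)-f(c_{n-k})\big)\\
&+(\alpha_n-\alpha_{n-k})\big(f(c_{n-k})-\bar z_{n-k}\big).
\end{aligned}$$
Let $P=k\varphi(k)-\beta_k$, so that $P\ge k$. Note that $(1-\alpha_n)4\mu/n=\alpha_n/2$. By Lemma 2.4, the first term has norm at most
$$\Big(P-\alpha_nP+\frac{\alpha_nk}{2}\Big)\frac Rn\le\frac{PR}{n}-\frac{12D\alpha_nk}{n}.$$
Furthermore,
$$\|c_n-c_{n-k}\|\le\frac{4Dk}{n},\qquad\alpha_{n-k}-\alpha_n=\frac{\alpha_nk}{n-k+8\mu}\le\frac{2\alpha_nk}{n}.$$
So the other two terms contribute at most $12D\alpha_nk/n$. This proves (3.7). In particular, $\|y_n-y_{n-1}\|\le2R/n$ if $n\ge2$.

*Step 2. We prove (3.3).* The mapping $x\mapsto J^B_\lambda(y_n-\lambda Ax)$ is $\lambda L$-Lipschitz, so
$$\|e_n\|\le(\lambda L)^{\ell_n}\|x_n^1-x_{n-1}\|\le\theta_n\|x_n^1-x_{n-1}\|.$$
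If $n=1$, then $p=J^B_\lambda(p-\lambda Ap)$ and $\lambda L<1$ give $\|x_1^1-p\|\le2D$. Hence $\|e_1\|\le3\theta_1D$. If $n\ge2$, then (3.2) at the index $n-1$ gives
$$\|x_n^1-x_{n-1}\|\le\|y_n-y_{n-1}\|+\|e_{n-1}\|\le(2+6\theta_{n-1})\frac Rn\le\frac{3R}{n}.$$

*Step 3. We prove (3.4).* If $n=1$, Lemma 2.3(a) gives
$$\|g_1\|\le\|y_1-p\|+\|z_1-p\|\le2D+2\|e_1\|\le3D.$$
Let $n\ge2$ and write
$$g_n=\alpha_n(f(c_n)-\bar z_n)+(\bar z_n-z_{n-1})+(z_{n-1}-z_n).$$
The first term has norm at most $32\mu D/n=\frac43\mu R/n$. By (3.6) at the index $n-1$,
$$\|\bar z_n-z_{n-1}\|\le\sum_m\frac{w_m}{m}\sum_{l=0}^{m-1}\frac{2lR}{n-1}\le\frac{2(\mu-1)R}{n}.$$
By Lemma 2.3(a) and Steps 1 and 2,
$$\|z_n-z_{n-1}\|\le\|y_n-y_{n-1}\|+2(\|e_n\|+\|e_{n-1}\|)\le(2+18\theta_1)\frac Rn\le\frac{3R}{n}.$$
The sum of the three bounds is $(\frac{10}{3}\mu+1)R/n\le5\mu R/n$.

*Step 4. We prove (3.5).* We may assume that $\|z_n-p\|>D$. Apply Lemma 2.3 with $\eta=3\theta_nR/n$ and $\gamma=5\mu R/n$. Then
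$$\frac{2\eta}{\|z_n-p\|}\le\frac{144\theta_n}{n}\le\frac1n.$$
The two parts of the lemma and (2.5) give
$$\|z_n-p\|\le\|y_n-p\|+\min\{6\theta_n,\ 20\mu\,\omega(1/n)\}\frac Rn\le D_{n-1}+\frac{\beta_nR}{3n}=D_n.$$

*Step 5. We prove (3.6).* If $k>n/2$, then $\|z_n-z_{n-k}\|\le4D\le kR/n$ by Step 4. Let $k\le n/2$. Then $n-k\ge n/2\ge k$, so (3.3) and (3.4) give
$$\|e_n-e_{n-k}\|\le\eta:=\frac{9\theta_kR}{n},\qquad\|g_n-g_{n-k}\|\le\gamma:=\frac{15\mu R}{n}.$$
We may assume that $\|z_n-z_{n-k}\|>kR/n$. Then $2\eta/\|z_n-z_{n-k}\|\le1/k$. By Lemma 2.3, (3.7) and (2.5),
$$\begin{aligned}
\|z_n-z_{n-k}\|&\le\|y_n-y_{n-k}\|+\min\{18\theta_k,\ 60\mu\,\omega(1/k)\}\frac Rn\\
&\le(k\varphi(k)-\beta_k)\frac Rn+\beta_k\frac Rn=k\varphi(k)\frac Rn.
\end{aligned}$$
The induction is complete. □

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that $X$ is uniformly smooth. Then $\{x_n\}$ converges strongly to the unique $x^*\in Z$ such that*
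$$\langle x^*-f(x^*),J(x^*-p)\rangle\le0\qquad\text{for all } p\in Z. \tag{3.8}$$

*Proof.* For $y\in X$, the mapping $x\mapsto J^B_\lambda(y-\lambda Ax)$ is a contraction of $C$. Its fixed point $Ty$ satisfies $y-Ty\in\lambda(A+B)Ty$. By accretivity, $T$ is nonexpansive and $\operatorname{Fix}(T)=Z$. Lemma 2.1 provides $x^*$. We use the proof of Theorem 3.1 with $p=x^*$.

Accretivity also gives $\|x_n-Ty_n\|\le\|x_n+g_n-y_n\|=\|e_n\|$. Hence $\|y_n-Ty_n\|\le\|g_n\|+2\|e_n\|\to0$, and Lemma 2.2 yields
$$\limsup_{n\to\infty}\langle f(x^*)-x^*,J(y_n-x^*)\rangle\le0. \tag{3.9}$$

Put $s_n=\|z_n-x^*\|^2$ and $\sigma=\limsup_ns_n$. By uniform smoothness,
$$\sup_{0<t\le2D}t\,\omega(2\eta/t)\le\max\{\sqrt\eta,\ 2D\,\omega(2\sqrt\eta)\}\to0\qquad(\eta\to0).$$
Use this, Lemma 2.3(b), (3.3), (3.4) and the inequality $a^2-b^2\le2a(a-b)$. We obtain
$$s_n\le\|y_n-x^*\|^2+o(1/n). \tag{3.10}$$
By (2.1) and convexity,
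$$\begin{aligned}
\|y_n-x^*\|^2\le{}&(1-\alpha_n)\|\bar z_n-x^*\|^2+\alpha_n\delta^2\|c_n-x^*\|^2\\
&+2\alpha_n\langle f(x^*)-x^*,J(y_n-x^*)\rangle.
\end{aligned}\tag{3.11}$$
Here $\limsup_n\|c_n-x^*\|^2\le\sigma$. Also $\sum_{m>n/2}w_m=o(1/n)$, because $\sum_m mw_m<\infty$.

Fix $b>\delta^2\sigma$. It follows from (3.9)–(3.11) that there is $N\ge1$ with
$$s_n\le(1-\alpha_n)\sum_{m\le n/2}w_m\max_{1\le l\le m}s_{n-l}+\alpha_nb\qquad(n>N).$$
Choose $M\ge0$ such that $s_n\le b+M/n$ for $1\le n\le N$. This bound extends to all $n$ by induction, since
$$(1-\alpha_n)\sum_{m\le n/2}\frac{w_m}{n-m}\le\frac{n}{n+8\mu}\cdot\frac{1+2\mu/n}{n}\le\frac1n.$$
Thus $\sigma\le b$ for every $b>\delta^2\sigma$, and so $\sigma=0$. Since $e_n\to0$, we conclude that $x_n\to x^*$. □

In Corollaries 3.3–3.6 we use the dyadic weights and $\mu=2$, and we put $c_X=1/(36(i_X+2)^4)$ when $i_X<\infty$.

**Corollary 3.3.** *Let $X$ be $q$-uniformly smooth for some $q\in(1,2]$. Let $A,B,C,f,D$ be as in Theorem 3.1, with $z_0=x_0\in C$, and let $0<\lambda\le c_X/L$. Then the sequence $\{x_n\}$ defined by (1.2) converges strongly to the solution of (3.8), and*
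$$\operatorname{dist}(0,Ax_n+Bx_n)\le\frac{240D}{\lambda n}\qquad(n\ge1).$$

*Proof.* We have $\theta_n\ge c_X$, so condition (ii) holds with $\ell_n=1$. □

**Corollary 3.4.** *Let $X$ be any Banach space and let $A,B,C$ be as in Theorem 3.1. In (3.1), take $f\equiv z_0=x_0$, $\lambda=1/(2L)$ and $\ell_n=\lceil\log_2(1/\theta_n)\rceil$. Then*
$$\operatorname{dist}(0,Ax_n+Bx_n)\le\frac{480L\operatorname{dist}(x_0,Z)}{n}.$$
*Apart from $Ax_0$, the first $n$ iterations use at most*
$$n\big(7+4\log_2(2+\min\{i_X,\log_2n\})\big)$$
*evaluations of $A$, and equally many resolvents of $B$.*

*Suppose in addition that $\nu\operatorname{dist}(x,Z)\le\operatorname{dist}(0,Ax+Bx)$ on the domain of $B$, for some $\nu>0$. Then restarting from the last iterate after every $\lceil960L/\nu\rceil$ iterations at least halves the distance to $Z$ each time.*

*Proof.* Apply Theorem 3.1 with $\delta=0$ and take the infimum over $p\in Z$. The count follows from the definition of $\theta_n$, and the last assertion follows from the first. □

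The extra hypothesis holds, in particular, if $A+B-\nu I$ is accretive. In a $q$-uniformly smooth space, the error is then reduced by a factor $\varepsilon\le1/2$ with $O((1+L/\nu)\log\varepsilon^{-1})$ evaluations.

We return to the problems of [2] and [4]. In a smooth space, a retraction $\Pi_C$ onto a closed convex set $C$ is sunny and nonexpansive exactly when $\langle x-\Pi_Cx,J(y-\Pi_Cx)\rangle\le0$ for all $x\in X$ and $y\in C$.

**Corollary 3.5.** *Let $X$ be $q$-uniformly smooth, and let $C$ be a closed convex set with a sunny nonexpansive retraction $\Pi_C$. Let $A:C\to X$ be accretive and $L$-Lipschitz, and let $f:C\to C$ be a contraction. Use $f\circ\Pi_C$ as the contraction in (1.2).*

(a) *Suppose that the set $Z$ of all $x\in C$ with $\langle Ax,J(y-x)\rangle\ge0$ for all $y\in C$ is nonempty. Then (1.2), with $\Pi_C$ in place of $J^B_\lambda$ and $0<\lambda\le c_X/L$, converges strongly to the solution of (3.8).*

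(b) *Suppose that $X$ is also strictly convex, $B$ is $m$-accretive with domain in $C$, $G:C\to C$ is nonexpansive, and $Z=(A+B)^{-1}(0)\cap\operatorname{Fix}(G)\ne\emptyset$. Then (1.2), with $A+I-G$ in place of $A$ and $0<\lambda\le c_X/(L+2)$, converges strongly to the solution of (3.8).*

*Proof.* (a) For $x\in C$, let $Bx=\{v:\langle v,J(y-x)\rangle\le0\text{ for all }y\in C\}$. This operator is accretive and has resolvent $\Pi_C$ for every $\lambda>0$. The zero set of $A+B$ is $Z$. Apply Corollary 3.3.

(b) The operator $A+I-G$ is accretive and $(L+2)$-Lipschitz, and every point of $Z$ is a zero of $A+I-G+B$. Conversely, let $x$ be such a zero and let $p\in Z$. Then $Gx-x\in(A+B)x$, so $\langle Gx-p,J(x-p)\rangle\ge\|x-p\|^2$. Since $\|Gx-p\|\le\|x-p\|$, strict convexity gives $Gx=x$. Thus $x\in Z$, and Corollary 3.3 applies. □

Under the hypotheses of [4, Theorem 3.1], the mapping $G=\Pi_C(I-\mu_1A_1)\Pi_C(I-\mu_2A_2)$ is nonexpansive. Part (b) therefore finds the same solution as that theorem, by an explicit method and for every Lipschitz accretive $A$.

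For pseudocontractions no retraction is needed.

**Corollary 3.6.** *Let $C$ be a closed convex subset of a $q$-uniformly smooth space. Let $S:C\to C$ be an $L$-Lipschitz pseudocontraction with a fixed point, where $L\ge1$, and let $f:C\to C$ be a contraction. Let $0<\lambda\le c_X/L$, $x_0\in C$, and $z_j=(1-\lambda)x_0+\lambda Sx_0$ for $j\le0$. With $y_n$ as in (1.2), put*
$$x_n=\frac{y_n+\lambda Sx_{n-1}}{1+\lambda},\qquad z_n=x_n+\lambda(Sx_n-Sx_{n-1}).$$
*Then all iterates lie in $C$, $\|x_n-Sx_n\|=O(1/n)$, and $\{x_n\}$ converges strongly to the solution of (3.8) with $Z=\operatorname{Fix}(S)$.*

*Proof.* We show by induction that $x_n\in C$ and $z_n\in(1-\lambda)C+\lambda Sx_n$. This holds for $n=0$. If it holds for indices less than $n$, then $y_n$ is a convex combination of points of $C$. In it, $z_{n-1}$ has coefficient at least $(\log2)/17$, which exceeds $\lambda$. Hence
$$y_n=\lambda^2Sx_{n-1}+(1-\lambda^2)v\qquad\text{for some } v\in C.$$
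It follows that $x_n\in C$ and
$$z_n-\lambda Sx_n=\frac{y_n-\lambda^2Sx_{n-1}}{1+\lambda}=(1-\lambda)v.$$

The iteration is (3.1) with $B=I$, $A=-S$ and $\ell_n=1$. In Theorems 3.1 and 3.2, the assumptions on the domains of $B$ and $f$ served only to define the iterates and the mapping $T$. The iterates are defined by the preceding paragraph. For $y\in C$, the mapping $x\mapsto(y+\lambda Sx)/(1+\lambda)$ is a contraction of $C$, so $T:C\to C$ is defined as well. Both proofs therefore apply, with $E=C$ in Lemmas 2.1 and 2.2. □

The order $1/n$ cannot be improved. The example below is the $\ell^r$ form of the shift construction used for nonexpansive mappings in [23, 27].

**Proposition 3.7.** *Let $1\le r\le\infty$, $L>0$ and $n\ge1$. There is an affine, accretive, $L$-Lipschitz operator $A$ on $\ell^r$, with a unique zero $p\ne0$, which has the following property. If $x_0=0$ and $x_k\in\operatorname{span}\{Ax_0,\dots,Ax_{k-1}\}$ for $1\le k\le n$, then*
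$$\|Ax_n\|\ge\frac{L\|x_0-p\|}{n+1}.$$

*Proof.* Put $m=n+1$. For $x=(\xi_1,\xi_2,\dots)$ let
$$Ux=(2-\xi_m,\xi_1,\dots,\xi_{m-1},0,0,\dots),\qquad A=\frac L2(I-U).$$
Since $U$ is nonexpansive, $A$ is accretive and $L$-Lipschitz. Its only zero $p$ has its first $m$ coordinates equal to $1$ and the others equal to $0$, so $\|p\|=m^{1/r}$.

By induction, $x_k$ is supported on the first $k$ coordinates for $k\le n$. In particular, the $m$th coordinate of $x_n$ vanishes, so the first $m$ coordinates of $Ax_n$ sum to $-L$. Hölder's inequality gives $\|Ax_n\|\ge Lm^{1/r-1}=L\|p\|/m$. □

Method (1.2), with $B=0$ and $f\equiv x_0=0$, satisfies this span condition. For $1<r<\infty$, Corollary 3.3 with $\lambda=c_X/L$ thus matches the lower bound up to a factor depending only on $r$.

**Remark 3.8.** The dyadic weights require storing the past iterates. If the number $N$ of iterations is fixed in advance, then $\log_2N+O(1)$ vectors suffice. Indeed, the proof of Theorem 3.1 for $n\le N$ uses the last condition in (2.2) only when $2^i\le N$. For these $i\ge1$, keep the averages
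$$a^{(i)}_n=(1-2^{-i})a^{(i)}_{n-1}+2^{-i}z_{n-1},\qquad a_0^{(i)}=z_0.$$
Each has the form (2.3), with weights $m4^{-i}(1-2^{-i})^{m-1}$. These weights have mean $2^{i+1}-1$, and their mass on $\{m\ge2^i\}$ is at least $(1-2^{-i})^{2^i-1}>1/3$. Form $\bar z_n$ by giving $a_n^{(i)}$ the coefficient $3\cdot2^{-i}/(i(i+1))$ and giving the remaining mass to $z_{n-1}$. The required conditions then hold with $\mu=7$.

**Remark 3.9.** The numerical constants have not been optimized, and $c_X$ is small. The $O(1/n)$ estimates concern the residual; without an error bound we claim no rate for $\|x_n-x^*\|$. We do not know whether the factor $\log\log n$ in Corollary 3.4 is necessary in general Banach spaces.
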